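\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Local Attitude Stabilization with Piecewise-constant Magnetic Dipole Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Celani proved that two sample-and-hold magnetic control laws, a state feedback and an output feedback, stabilize the attitude of a rigid spacecraft locally exponentially. The result assumes a circular non-equatorial orbit, an untilted dipole field, positive gains, and a sufficiently small sampling interval and gain scaling. We give a short self-contained proof for both laws. It rests on one estimate, made directly on the nonlinear closed loop, and uses no theorem on linearization, sampled-data systems or averaging. It covers every sampling interval admitted by the original design.
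\end{abstract}

\section{Introduction}
A satellite in low orbit can be steered by magnetorquers, coils whose dipole moment interacts with the geomagnetic field. At any instant they give no torque about the field direction, but on an inclined orbit that direction changes, and low-gain feedback can stabilize all three axes. Continuous-time laws of this kind appear in \cite{LA04,LA05,C15a}.

Active coils disturb the magnetometer, so in practice the field is read at isolated instants and the dipole moment is held in between. Celani \cite[Propositions 2 and 3]{C15b} proved that the sampled versions of the laws of \cite{C15a} remain locally exponentially stabilizing on a circular non-equatorial orbit in an untilted dipole field, if first the sampling interval and then the gain scaling are taken small. His proof is a chain of reductions. The hybrid closed loop is replaced by its linearization using \cite{MG03}, the linearization by its exact discretization using \cite{I95}, and the discretization by its average using \cite{BFS88}. The average is computed by computer algebra. Its stability is obtained from an energy function for each law, La Salle's principle, and a second Lyapunov function. We take this proof as our reference and know of no shorter one. Of the journal version \cite{C16a} and the sequels \cite{C16b,C16c} we have seen only the abstracts.

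Here the three reductions are replaced by a single observation: at low gain, the scaled state hardly moves during a fixed number of sampling intervals. Both the state and its held value can then be frozen at their common initial value. Across such a window the nonlinear closed loop performs, up to a small error, one Euler step of a linear system, and a three-line eigenvalue argument shows for both laws that this system is stable. Besides calculus and existence and uniqueness for differential equations, we use only continuity of eigenvalues and solvability of the Lyapunov equation for a Hurwitz matrix.

The ingredients are known. Testing a Lyapunov function only at the ends of time windows is the approach to averaging of Aeyels and Peuteman \cite{AP99}; see also \cite{KAM87} and, in discrete time, \cite[Section 7]{BCS18}. Regarding a held sample as a past value of a continuous-time state is the input-delay viewpoint \cite{FSR04}. The scaling of the angular rate comes from \cite{LA04,C15a,C15b}, and the eigenvalue argument is the classical one for damped mechanical systems (see \cite{TM01}). Our contribution is to combine them so that sampling, nonlinearity and time variation are handled in the same step.

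\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $v^*$ for the conjugate transpose, and $a^\times$ for the matrix of $b\mapsto a\times b$. The sampling interval is $T$, and $\hat t=T\lfloor t/T\rfloor$ is the latest sampling instant. A hat on a signal denotes its held value, $\hat x(t)=x(\hat t)$.

\section{Modeling and control algorithms}
We use the model of \cite{C15b}. The attitude relative to an Earth-centered inertial frame is the unit quaternion $q=[q_v^\top\ q_4]^\top$, the angular rate is $\omega$, the inertia matrix is $J=J^\top>0$, and the dipole moment of the coils is $m$. They obey
\begin{equation}\label{plant}
\dot q=W(q)\omega,\qquad
J\dot\omega=-\omega^\times J\omega-B^{b\times}m,
\end{equation}
where $B^b=C(q)B(t)$ is the field in body axes and
\begin{align*}
W(q)&=\frac12\begin{bmatrix}q_4I+q_v^\times\\-q_v^\top\end{bmatrix},\\
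C(q)&=(q_4^2-q_v^\top q_v)I+2q_vq_v^\top-2q_4q_v^\times .
\end{align*}
In inertial axes the field is that of a dipole along the polar axis $e_3=[0\ 0\ 1]^\top$, seen from a circular orbit of rate $n$:
\begin{equation}\label{field}
\begin{aligned}
B(t)&=\beta\,[\,e_3-3(e_3^\top r(t))\,r(t)\,],\\
r(t)&=a_1\cos\theta+a_2\sin\theta,\qquad\theta=nt+\phi_0 .
\end{aligned}
\end{equation}
Here $\beta>0$ is constant, and $a_1,a_2$ is an orthonormal basis of the orbital plane with $e_3^\top a_1=0$. In particular $B$ is a trigonometric polynomial with period $p=2\pi/n$.

The target attitude is $\bar q=[0\ 0\ 0\ 1]^\top$. With a gain scaling $\epsilon>0$, the state feedback is
\begin{equation}\label{sf}
m=(\hat B^{b\times})^\top(\epsilon^2k_1\hat q_v+\epsilon k_2\hat\omega).
\end{equation}
The output feedback has a state $\delta\in\mathbb R^4$ and reads
\begin{equation}\label{of}
\begin{gathered}
\delta((k+1)T)=\delta(kT)+T\alpha\,(q(kT)-\epsilon\lambda\delta(kT)),\\
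m=\epsilon^2(\hat B^{b\times})^\top
\big(k_1\hat q_v+k_2\alpha\lambda W(\hat q)^\top(\hat q-\epsilon\lambda\hat\delta)\big).
\end{gathered}
\end{equation}

Let $d(t)$ be the distance of the closed-loop state from an equilibrium. The equilibrium is \emph{locally exponentially stable} if there are $M,\gamma,d_0>0$ such that, for every sampling instant $t_0$, the condition $d(t_0)\le d_0$ implies $d(t)\le Me^{-\gamma(t-t_0)}d(t_0)$ for all real $t\ge t_0$.

\section{State-feedback Design}
Near $(\bar q,0)$ take the coordinates $z_1=q_v$, $z_2=\omega/\epsilon$, so that $q_4=(1-\|z_1\|^2)^{1/2}$. For fixed $\epsilon$ this change and its inverse are locally Lipschitz, so it preserves local exponential stability. The closed loop (\ref{plant}), (\ref{sf}) becomes, with no approximation,
\begin{equation}\label{scaled}
\begin{aligned}
\dot z_1&=\tfrac{\epsilon}{2}(q_4I+z_1^\times)z_2,\\
J\dot z_2&=-\epsilon\big[z_2^\times Jz_2+B^{b\times}(\hat B^{b\times})^\top\hat u\big],
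\end{aligned}
\end{equation}
with $u=k_1z_1+k_2z_2$. This has the form
\begin{equation}\label{general}
\dot z=\epsilon f(t,z,\hat z),
\end{equation}
where $f$ does not depend on $\epsilon$. The map $x\mapsto f(t,x,x)$ vanishes at $0$. Since $C(\bar q)=I$, its Jacobian there is $A(t)=A_s(\Gamma(t))$, where
\begin{gather*}
\Gamma(t)=B(t)^\times(B(\hat t)^\times)^\top,\\
A_s(L)=\begin{bmatrix}0&\frac12I\\-k_1J^{-1}L&-k_2J^{-1}L\end{bmatrix}.
\end{gather*}
Moreover, $f(t,y,y')$ is a smooth function of $B(t)$, $B(\hat t)$, $y$, $y'$ for $\|y\|,\|y'\|<1$, and $B$ is bounded. Apply the mean value inequality to $f(t,y,y')-f(t,x,x)$ and Taylor's formula to $f(t,x,x)$. This gives $c>0$, independent of $t$, $T$ and $\epsilon$, such that
\begin{multline}\label{taylor}
\|f(t,y,y')-A(t)x\|\\
\le c\big(\max\{\|y-x\|,\|y'-x\|\}+\|x\|^2\big)
\end{multline}
whenever $\|x\|,\|y\|,\|y'\|\le\frac12$.

Next consider the mean of $\Gamma$ over $N$ sampling intervals,
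\[
\Gamma_{k,N}=\frac1{NT}\int_{kT}^{(k+N)T}\Gamma(t)\,dt=\frac1N\sum_{l=k}^{k+N-1}\Gamma_{l,1}.
\]
Because $B$ is a trigonometric polynomial, $\Gamma_{l,1}$ is a finite sum $\sum_jD_j\zeta_j^{\,l}$, with $D_j,\zeta_j$ independent of $l$ and $|\zeta_j|=1$. The terms with $\zeta_j=1$ are constant, and the others give geometric sums bounded in $k$ and $N$. Hence, for every $T>0$,
\begin{equation}\label{lav}
L_{av}(T)=\lim_{N\to\infty}\Gamma_{k,N}
\end{equation}
exists, is independent of $k$, and is approached uniformly in $k$. It is the matrix of the same name in \cite{C15b}. Since $B(\hat t)=B(t)+O(T)$ uniformly in $t$,
\begin{equation}\label{lzero}
L_{av}^0=\lim_{T\to0}L_{av}(T)=\frac1p\int_0^pB(t)^\times(B(t)^\times)^\top dt,
\end{equation}
which is symmetric. The hypothesis of \cite{C15b} is the following.

\begin{assumption}\label{orbit}
The matrix $L_{av}^0$ is positive definite.
\end{assumption}

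This holds exactly when the orbit is not equatorial. Indeed, $v^\top L_{av}^0v$ is the mean of $\|B\times v\|^2$, so the assumption fails exactly when $B$ stays on one line. By (\ref{field}), $B=\beta e_3$ above the equator, while $B\times e_3\ne0$ strictly between the equator and the poles.

The next theorem contains the only estimate we need. In it, $f$ may be any function that satisfies (\ref{taylor}) and is smooth on each sampling interval.

\begin{theorem}\label{window}
Let $\bar A$ be Hurwitz, let $P=P^\top>0$ solve $P\bar A+\bar A^\top P=-I$, and put $\rho=\min\{1/4,\,1/(12c\|P\|)\}$. Suppose that, for some integer $N\ge1$ and all $k$,
\begin{equation}\label{mean}
\bigg\|\frac1{NT}\int_{kT}^{(k+N)T}A(t)\,dt-\bar A\bigg\|\le c\rho .
\end{equation}
Then $z=0$ is locally exponentially stable for (\ref{general}) whenever $0<\epsilon\le\rho/(4cNT)$.
\end{theorem}

\begin{IEEEproof}
Put $h=\epsilon NT$, so that $4ch\le\rho$. Consider a window $[kT,(k+N)T]$ and an initial value $x=z(kT)$ with $0<\|x\|\le\rho$. As long as $z$ has stayed within distance $\|x\|$ of $x$, both $z$ and its earlier value $\hat z$ have norm at most $2\|x\|\le\frac12$. Then (\ref{taylor}), with $0$ in place of $x$, gives $\|\dot z\|\le2\epsilon c\|x\|$, and so
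\begin{equation}\label{frozen}
\|z-x\|,\ \|\hat z-x\|\le2ch\|x\|.
\end{equation}
Since $2ch<1$, the distance $\|x\|$ is never reached. Thus the solution exists and satisfies (\ref{frozen}) on the whole window.

Let $\Delta=z((k+N)T)-x$. Integrating (\ref{general}) and using (\ref{taylor}), (\ref{frozen}) and (\ref{mean}), we get
\[
\|\Delta-h\bar Ax\|\le ch\,(2ch+\|x\|+\rho)\,\|x\|.
\]
Also $\|\Delta\|\le2ch\|x\|$ and $2x^\top P\bar Ax=-\|x\|^2$. Therefore $V(x)=x^\top Px$ satisfies
\begin{align*}
V(x+\Delta)&-V(x)=2x^\top P\Delta+\Delta^\top P\Delta\\
&\le-h\big[1-2c\|P\|(4ch+\|x\|+\rho)\big]\|x\|^2\\
&\le-\tfrac h2\|x\|^2,
\end{align*}
because $4ch+\|x\|+\rho\le3\rho$.

So one window multiplies $V$ by at most $e^{-h/(2\|P\|)}$. The ellipsoid $V\le\rho^2/\|P^{-1}\|$ lies in the ball $\|x\|\le\rho$, and hence the argument can be repeated indefinitely from any point $z(t_0)$ of it. On the window that starts at $t_0+jNT$, (\ref{frozen}) then gives
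\[
\|z(t)\|\le2\sqrt{\|P\|\|P^{-1}\|}\;e^{-jh/(4\|P\|)}\|z(t_0)\|,
\]
which is the required exponential bound.
\end{IEEEproof}

The Hurwitz property will come from the following lemma.

\begin{lemma}\label{passive}
Let $L$ be real, symmetric and positive definite. Let the scalar function $K$ satisfy $K(0)>0$, and $\operatorname{Re}(K(s)/s)>0$ for all $s\ne0$ with $\operatorname{Re}s\ge0$. Then $Z(s)=2s^2J+K(s)L$ is nonsingular for $\operatorname{Re}s\ge0$.
\end{lemma}

\begin{IEEEproof}
The case $s=0$ is clear. If $s\ne0$ and $0\ne v\in\mathbb C^3$, then
\[
\operatorname{Re}\frac{v^*Z(s)v}{s}=2(\operatorname{Re}s)\,v^*Jv+\Big(\operatorname{Re}\frac{K(s)}s\Big)v^*Lv>0,
\]
so $Z(s)v\ne0$.
\end{IEEEproof}

For $\bar A$ and $P$ as in Theorem \ref{window}, the statements in \cite{C15b} involve the number
\begin{equation}\label{eps0}
\epsilon_0=\frac1{2T\|\bar A^\top P\bar A\|}.
\end{equation}
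The two parts of the next proposition together give \cite[Proposition 2]{C15b}.

\begin{proposition}\label{state}
\emph{(State feedback).} Let $k_1,k_2>0$ in (\ref{sf}), let the field be (\ref{field}), and put $\bar A=A_s(L_{av}(T))$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{orbit}, there is $T^*>0$ such that $\bar A$ is Hurwitz for all $0<T<T^*$.
\item[(ii)] For each $T>0$ that makes $\bar A$ Hurwitz, there is $\epsilon_1\in(0,\epsilon_0]$ such that $(q,\omega)=(\bar q,0)$ is locally exponentially stable for (\ref{plant}), (\ref{sf}) whenever $0<\epsilon\le\epsilon_1$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) Suppose $A_s(L_{av}^0)w=sw$ with $\operatorname{Re}s\ge0$. Then $w_2=2sw_1$ and $Z(s)w_1=0$, where $L=L_{av}^0$ and $K(s)=k_1+2k_2s$. Since $K(s)/s=k_1/s+2k_2$, Lemma \ref{passive} applies and gives $w=0$. So $A_s(L_{av}^0)$ is Hurwitz, and by (\ref{lzero}) so is $\bar A$ for small $T$.

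(ii) The map $A_s$ is affine, so the mean in (\ref{mean}) equals $A_s(\Gamma_{k,N})$. By (\ref{lav}), condition (\ref{mean}) holds for some $N$. Theorem \ref{window} gives the claim with $\epsilon_1=\min\{\epsilon_0,\rho/(4cNT)\}$.
\end{IEEEproof}

\section{Output-feedback Design}
Interpolate $\delta$ linearly between sampling instants. The recursion in (\ref{of}) is then exactly $\dot\delta=\alpha(\hat q-\epsilon\lambda\hat\delta)$, and an exponential bound for the interpolant gives one for the held value. Add to $z_1,z_2$ the coordinates
\[
\xi=[z_3^\top\ z_4]^\top=q-\epsilon\lambda\delta,\qquad z_3\in\mathbb R^3,\ z_4\in\mathbb R .
\]
This change is again locally Lipschitz in both directions, and it sends $(\bar q,0,\bar q/(\epsilon\lambda))$ to $z=0$. The closed loop consists of (\ref{scaled}) together with
\begin{align*}
u&=k_1z_1+k_2\alpha\lambda W(q)^\top\xi,\\
\dot\xi&=\epsilon\big(W(q)z_2-\alpha\lambda\hat\xi\big).
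\end{align*}
It has the form (\ref{general}), with the same smoothness as before. Since $W(\bar q)^\top=\frac12[I\ \ 0]$, inequality (\ref{taylor}) holds with a new constant $c$ and $A(t)=A_o(\Gamma(t))$, where
\[
\setlength{\arraycolsep}{2.5pt}
A_o(L)=\begin{bmatrix}
0&\frac12I&0&0\\
-k_1J^{-1}L&0&-\frac12k_2\alpha\lambda J^{-1}L&0\\
0&\frac12I&-\alpha\lambda I&0\\
0&0&0&-\alpha\lambda
\end{bmatrix}.
\]
We obtain \cite[Proposition 3]{C15b} in the following form.

\begin{proposition}\label{output}
\emph{(Output feedback).} Let $k_1,k_2,\alpha,\lambda>0$ in (\ref{of}), let the field be (\ref{field}), and put $\bar A=A_o(L_{av}(T))$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{orbit}, there is $T^*>0$ such that $\bar A$ is Hurwitz for all $0<T<T^*$.
\item[(ii)] For each $T>0$ that makes $\bar A$ Hurwitz, there is $\epsilon_1\in(0,\epsilon_0]$, with $\epsilon_0$ as in (\ref{eps0}), such that $(q,\omega,\delta)=(\bar q,0,\bar q/(\epsilon\lambda))$ is locally exponentially stable for (\ref{plant}), (\ref{of}) whenever $0<\epsilon\le\epsilon_1$.
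\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) Suppose $A_o(L_{av}^0)w=sw$ with $\operatorname{Re}s\ge0$. The first, third and fourth block rows give $w_2=2sw_1$, $w_3=sw_1/(s+\alpha\lambda)$ and $w_4=0$. The second becomes $Z(s)w_1=0$, where $L=L_{av}^0$ and
\[
K(s)=k_1+\frac{k_2\alpha\lambda\,s}{2(s+\alpha\lambda)}.
\]
For $s\ne0$ we have $\operatorname{Re}(1/s)\ge0$ and $\operatorname{Re}(1/(s+\alpha\lambda))>0$, so Lemma \ref{passive} applies and gives $w=0$. The claim follows from (\ref{lzero}).

(ii) The map $A_o$ is affine, so (\ref{lav}) and Theorem \ref{window} apply exactly as in Proposition \ref{state}.
\end{IEEEproof}

\begin{remark}
Under Assumption \ref{orbit}, one range of $\epsilon$ serves all sufficiently small $T$. In Theorem \ref{window} take $\bar A=A_s(L_{av}^0)$ or $A_o(L_{av}^0)$, so that $c$ and $\rho$ do not depend on $T$, and take $N=\lceil p/T\rceil$. A window is then one orbit plus a piece shorter than $T$, whence $\Gamma_{k,N}=L_{av}^0+O(T)$ uniformly in $k$. For all small $T$, therefore, (\ref{mean}) holds and $NT\le2p$. Local exponential stability follows for $0<\epsilon\le\rho/(8cp)$.
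\end{remark}

\section{Case study}
The example in \cite{C15b} has $J=\operatorname{diag}(27,17,25)$ kg\,m$^2$, altitude 450 km, inclination $87^\circ$, $k_1=2\cdot10^{11}$ and $k_2=3\cdot10^{11}$. The orbit is not equatorial, so Assumption \ref{orbit} holds without any computation. A numerical study reported there, which we have not repeated, finds $A_s(L_{av}(T))$ Hurwitz for $0<T<1490$ s. Proposition \ref{state}(ii) asks for this same test and nothing more, so no sampling interval is lost by the shorter proof. The value $\epsilon=10^{-3}$ used there with $T=20$ s was found by trial. Our bound on $\epsilon$ is conservative, and we do not claim that it certifies this value.

\section{Conclusion}
Both local stability results of \cite{C15b} follow, under their original hypotheses, from one contraction estimate over a window of sampling intervals and one eigenvalue lemma. The estimate applies to the nonlinear closed loop itself and also controls the motion between samples, so no intermediate linear hybrid or discrete-time system has to be analyzed.

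\end{document}
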